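# Approximating fixed-cost problems with random clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the clustered variant of a minimization problem Π, the items are divided into $K$ clusters and a solution pays a fixed cost for each cluster it meets. We study this variant when the instance is arbitrary but each item is put in an independent, uniformly random cluster. If Π is polynomial or has a fully polynomial approximation scheme, and the fixed costs are equal, we give a randomized polynomial-time algorithm whose expected ratio is bounded by an absolute constant. If Π is α-approximable and the fixed costs are arbitrary, then with probability 0.99 we estimate the optimum within $O(\alpha)$ and find a solution within $O(\alpha\ln K/\ln\ln K)$.

**Key-words:** Fixed Costs, Labeled Optimization, Random Clusters, Approximation.

## 1 Problem statement

An instance of a minimization problem Π consists of items $J=\{1,\dots,m\}$, an implicitly given nonempty family $\mathcal F\subseteq 2^J$ of solutions, and costs $c_j\ge0$. One seeks $S\in\mathcal F$ minimizing $c(S)=\sum_{j\in S}c_j$. An approximation ratio for Π may depend on $\mathcal F$, but must hold for all nonnegative costs.

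In *Clustered-Π* we are also given a clustering $\kappa:J\to\{1,\dots,K\}$ and fixed costs $f_k\ge0$. The optimum is

$$\mathrm{OPT}=\min_{S\in\mathcal F}\bar c(S),\qquad\text{where}\quad \bar c(S)=c(S)+\sum_{k\in\kappa(S)}f_k .$$

The case $c=0$, $f=1$ is the *labeled* version of Π [8, 9, 15].

Alfandari and Monnot [2] approximated Clustered Set Covering within $(1+\epsilon)\frac e{e-1}(1+\ln q)$, where no cluster covers more than $q$ elements. They asked for classes of **NP**-hard problems whose approximability survives the addition of fixed costs.

For worst-case clusterings, even very simple problems lose their approximability. Lemma 1 of [2] encodes Set Covering using singleton sets only, so the logarithmic hardness of [5] already applies there. In undirected graphs, labeled $s$–$t$ path is approximable within $O(\sqrt n)$ on $n$ vertices [8], and labeled $s$–$t$ cut within $O(\sqrt m)$ on $m$ edges [15]. Neither has a polylogarithmic ratio unless **P** = **NP** [8, 15].

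We answer the question for random clusterings. The data $\mathcal F,c,K,f$ are fixed arbitrarily. The values $\kappa(j)$ are then drawn independently and uniformly and shown to the algorithm, which is compared with the optimum for that same clustering. We prove two results.

- If Π is polynomial or has a fully polynomial approximation scheme (FPTAS), and the fixed costs are equal, then Clustered-Π is approximable within an absolute constant in expectation (Theorem 10). This covers paths and cuts in directed and undirected graphs, perfect matchings, arborescences, common bases of two matroids and minimum knapsack.
- If Π is α-approximable and the fixed costs are arbitrary, then with probability 0.99 we estimate OPT within $O(\alpha)$ and find a solution within $O(\alpha\ln K/\ln\ln K)$ (Theorem 13). For Set Covering with sets of size at most Δ one can take $\alpha=1+\ln\Delta$ [4], whatever the value of $q$.

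We know of no earlier bound of either kind for general Π.

The main proof starts from a first-moment lower bound $k$ on OPT. This yields a cheap solution of Π under random logarithmic weights, but that solution may meet about $k\ln(K/k)$ clusters. We hide its items in random sets and resample these sets block by block. A block that is easy to resample can be taken from one cluster. A block that is hard to resample carries much information, so there are few of them.

Several tools come from earlier work. Barvinok and Samorodnitsky [3] used random weights to estimate the size of a family. Lemma 2 is a version of their inequality for sparse product measures, proved by Talagrand's induction [14]. Lemma 4 follows the planting computation of [10]. The resampling step is a form of slice sampling [11], and Lemma 8 is rejection sampling in the spirit of [7]. Buying a random sample and then augmenting it follows [6].

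All constants in $O(\cdot)$ are absolute. Real numbers are computed to polynomially many bits, and we ignore the resulting exponentially small errors.

## 2 Some probabilistic results

**Definition 1.** For $\mathcal U\subseteq2^J$ and $1\le k\le K$, let $P_k(\mathcal U)$ be the probability that the union of the first $k$ clusters contains a member of $\mathcal U$. The family is *$k$-plausible* if $P_k(\mathcal U)\ge(k/eK)^{2k}$.

**Lemma 1.** *If $\mathcal U$ is not $k$-plausible, the probability that some member meets at most $k$ clusters is at most $\min(e^{-k},1/K)$.*

*Proof.* It is at most $\binom KkP_k(\mathcal U)\le(k/eK)^k$, and the last expression decreases with $k$. □

Let $\mu_\theta$ be the law of a set containing each item independently with probability $1-e^{-\theta}$. *Weights of intensity $p$* are the variables $w_j=\max(0,\ln(\xi_j/p))$, where the $\xi_j$ are independent exponential variables of mean 1. The parameters add when we take unions of independent sets, or minima of independent weights.

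**Lemma 2.** *Suppose that a set of law $\mu_\theta$ contains a member of $\mathcal U$ with probability $u>0$. For weights of intensity $2\theta$,*
$$\mathbb E\exp\Big(\min_{X\in\mathcal U}w(X)\Big)\le 1/u .$$

*Proof.* We may assume that $\mathcal U$ is closed upwards. We use induction on $m$, the case $m=0$ being trivial. Let $u_0\le u_1$ be the probabilities of $\mathcal U$ given that item $m$ is absent or present. Given $w_m$, induction bounds the expectation by $\min(1/u_0,e^{w_m}/u_1)$.

Put $x=u_1/u_0\in[1,\infty]$ and $q=1-e^{-\theta}$. Since $1-q+qy\le e^{\theta(y-1)}$ for $y\ge1$,
$$\mathbb E\min(x,e^{w_m})=1+\int_1^xe^{-2\theta y}dy\le1+\int_1^x\frac{(1-q)\,dy}{(1-q+qy)^2}=\frac{u_1}{(1-q)u_0+qu_1}.$$
Dividing by $u_1$ gives the claim. □

For $k\le K/2$ we have $1-e^{-2k/K}\ge k/K$. Hence, if $\mathcal U$ is $k$-plausible and $w$ has intensity $4k/K$,
$$\mathbb E\exp\Big(\min_{X\in\mathcal U}w(X)\Big)\le(eK/k)^{2k}.\tag1$$

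We also need some standard facts about entropy, denoted $\mathrm H$. Let $Y$ and $I$ be discrete variables, where $I$ determines a reference law $\nu_I$ for $Y$. The *divergence* is
$$d(Y|I)=\mathbb E\ln\frac{\Pr[Y|I]}{\nu_I(Y)}.$$
It is nonnegative and obeys the chain rule for product reference laws. Adding a variable $x$ to $I$ increases it by at most $\mathrm H(x|I)$. If $x$ takes nonnegative integer values, comparison with a geometric law gives
$$\mathrm H(x)\le\varepsilon\,\mathbb Ex+\ln(2/\varepsilon)\qquad(0<\varepsilon\le1).\tag2$$

## 3 The selection subproblem

In this section Π has an FPTAS, and clusters are replaced by an idealized way of acquiring items. The data are costs $c'_j\ge0$, a set $T_0\subseteq J$, an intensity $p\in(0,1]$, an integer $\Lambda\ge\lambda_0$ and a real $t\ge\Lambda$. Here $\lambda_0\ge600$ is an absolute constant, chosen in Proposition 6. "Polynomial" means polynomial in the input size, $t$, $1/p$ and $e^\Lambda$.

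**Definition 2.** In a *selection* of length $r\in\{1,\dots,\Lambda\}$, an algorithm receives $\lfloor e^\Lambda\rfloor$ independent sets of law $\mu_{rp/(4t)}$ and keeps one of them. If it keeps the $\ell$-th, it *pays* $r+\ln\ell$.

Our goal is to pay $O(t)$ and acquire all but $O(t/\Lambda)$ items of a cheap solution. For a set $T\supseteq T_0$ of acquired items and weights of intensity $p$, define
$$\Phi_\lambda(T)=\mathbb E\min_{S\in\mathcal F}\big[c'(S)+\lambda|S\setminus T|+w(S\setminus T)\big],$$
$$\Phi(T)=\min_\lambda\big[\Phi_\lambda(T)+8t/\sqrt\lambda\big],$$
where λ ranges over the numbers $4^i\lambda_0\le\Lambda$, $i\ge0$. Both functions are nonincreasing in $T$. We assume
$$\Phi_{\lambda_0}(T_0)\le t/2,\tag3$$
so that $\Phi(T)\le t$ always. Let $S_\lambda(T)$ be the random solution obtained by drawing fresh weights and solving the inner problem within ratio $1+1/t$.

Fix $T$ and λ. A *context* is a sequence $Y=(Y_1,\dots,Y_n)$ of sets of items, together with a parameter $\theta>0$ such that $4n\theta\le p$. Its reference law is $\mu_\theta^n$. Given *discounts* $a\in[0,\lambda]^n$, draw weights of intensity $p-2n\theta$. Give each $j\in T$ the cost $c'_j$, and each $j\notin T$ the nonnegative cost
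$$c'_j+\lambda+\min\big(\{w_j\}\cup\{-a_i:j\in Y_i\}\big).$$
Let $L(Y,a)$ be the expected optimum of Π for these costs, plus $\sum_ia_i$. Put $\Psi(Y)=\max_aL(Y,a)$.

**Lemma 3.**

*(a) If $S\in\mathcal F$, $S\setminus T=\{j_1,\dots,j_n\}$ has $n$ items, and $j_i\in Y_i$ for all $i$, then $\Psi(Y)\le c'(S)+\lambda n$.*

*(b) $\Psi(Y)\ge\Phi_\lambda(T\cup Y_1\cup\dots\cup Y_n)+\lambda n$.*

*(c) Let $Y^-$ have length $n-r$. If a block $B$ of law $\mu_\theta^r$ satisfies $\Psi(Y^-,B)\le v$ with probability at least $\pi>0$, then $\Psi(Y^-)\le v+\ln(1/\pi)$.*

*Proof.* For (a), use the solution $S$ and note that the discounts cancel. For (b), take every $a_i=\lambda$ and note that lowering the intensity raises the weights.

For (c), fix discounts $a$ for $Y^-$. Write the weights defining $L(Y^-,a)$ as $\min(w',w'')$, where $w'$ and $w''$ are independent, of intensities $p-2n\theta$ and $2r\theta$. Given $w''$, choose a block $B$ with $\Psi(Y^-,B)\le v$ whose union $X$ minimizes $w''(X)$. Lemma 2 and Jensen's inequality give $\mathbb Ew''(X)\le\ln(1/\pi)$.

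Compare the item costs with those of the context $(Y^-,B)$ under discounts $(a,0)$ and weights $w'$. The former exceed the latter only for $j\in X$, and then by at most $w''_j$. Since $B$ is independent of $w'$, averaging gives $L(Y^-,a)\le v+\ln(1/\pi)$. □

Both Φ and Ψ can be estimated in polynomial time, within any fixed additive error and with exponentially small failure probability. By (3), some solution has $c'(S)\le t$. The optima involved therefore have polynomially bounded second moments, and their expectations can be found by sampling.

To maximize over $a$, note that $L(Y,\cdot)$ is concave. A near-optimal solution for sampled weights gives a stochastic ε-supergradient of norm at most $2m$, as we only use $n\le m$. Its $i$-th coordinate is 1 minus the number of items using discount $a_i$. After $N$ steps, projected stochastic ascent has expected error $O(\lambda m^{3/2}/\sqrt N)+\varepsilon$ [12]. Repetition reduces the failure probability.

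There are only exponentially many possible arguments. As in [1], we may therefore draw the random bits for all estimates once, in advance. Except with exponentially small probability, the estimates become deterministic functions that are accurate on every argument. We assume this from now on. In particular we have a function $\hat\Psi$ with $|\hat\Psi-\Psi|\le1$.

The next procedure has parameters λ and positive integers $r_0,h^*$ with $2^{h^*}r_0\le\Lambda$.

> **Begin** / Algorithm ROUND /
>
> 1. Draw $S=S_\lambda(T)$ and list $S\setminus T$ in uniformly random order as $j_1,\dots,j_n$.
> 2. Set $\theta=p/(4(n+t))$. Let $Y_i$ be the union of $\{j_i\}$ and a fresh set of law $\mu_\theta$.
> 3. **For** $h=1,\dots,h^*$ perform *sweep $h$*:
>    - Cut $Y$ into consecutive blocks of $r_h=2^hr_0$ sets, only the first being possibly shorter.
>    - **For** each block $B$ in turn, draw $\lfloor e^\Lambda\rfloor$ independent candidates of law $\mu_\theta^{|B|}$. Replace $B$ by the first candidate that does not increase $\hat\Psi(Y)$. If there is none, delete $B$.
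>
> **End**

Only the last sweep makes selections. There, the candidates for $B$ are drawn inside the sets of a selection of length $|B|$, which is possible because $\theta\le p/(4t)$. We keep the set containing the chosen candidate, or the first set if $B$ is deleted. The output $T'$ is the union of $T$ and the kept sets. It contains every set of the final context.

For the analysis, let λ attain the minimum in $\Phi(T)$. Put $s=\mathbb E|S\setminus T|$ and $R=t/s$, and assume $s\ge1$. We have
$$\mathbb E\big[c'(S)+\lambda|S\setminus T|+w(S\setminus T)\big]\le\Phi_\lambda(T)+1\le t,\tag4$$
so $R\ge\lambda$.

We keep a *record* $I$, used only in the proofs. Initially $I=(n,u_1,\dots,u_n)$, where $u_i=\lceil w_{j_i}\rceil$. When a block is treated, let π be the probability that one candidate does not increase $\hat\Psi(Y)$. Append to $I$ the integer $x=\lfloor\ln(1/\pi)\rfloor$ and the indicator χ of deletion. The record determines θ, the current length and the block boundaries.

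After sweep $h$, let $d_h=d(Y|I)$, let $\psi_h=\mathbb E\hat\Psi(Y)$, and let $n_h$ be the expected length. Index 0 refers to step 2, so $n_0=s$. These numbers do not depend on which sweep is the last.

**Lemma 4.** *$d_0\le\mathbb Ew(S\setminus T)+O(s\ln R)$.*

*Proof.* Let $(I',j'_1,j'_2,\dots)$ come from an independent copy of step 1, and put $q=1-e^{-\theta}\ge\theta/2$. For fixed $I$ and $y$,
$$\frac{\Pr[I,\,Y=y]}{\mu_\theta^n(y)}=q^{-n}\Pr[I'=I,\ j'_i\in y_i\text{ for all }i].$$
Condition on $I,j_1,\dots,j_n$, substitute $y=Y$, and average over the fresh sets of step 2. The result is at most
$$\sum_{A\subseteq\{1,\dots,n\}}q^{-|A|}\Pr[I'=I,\ j'_i=j_i\text{ for all }i\in A].$$
The last event requires $w'_{j_i}\le u_i$ for $i\in A$, which has probability at most $\prod_{i\in A}pe^{u_i}$. It also requires the random order to put these items in given positions. This has conditional probability at most $(n-|A|)!/n!\le(e/n)^{|A|}$. The sum is thus at most
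$$\prod_i\Big(1+\frac{ep\,e^{u_i}}{qn}\Big)\le\prod_i23\,(1+t/n)\,e^{u_i}.$$
Jensen's inequality and the concavity of $n\ln(1+t/n)$ give
$$d_0\le\mathrm H(I)+\mathbb Ew(S\setminus T)+s+s\ln(23(1+R)).$$
Apply (2) to $n$ with $\varepsilon=1$, and to each $u_i$ given $n$ with $\varepsilon=1/R$. Since $\mathbb E\sum_iu_i\le t+s$, we get $\mathrm H(I)=O(s\ln R)$. □

**Lemma 5.** *Let $\eta_h=2(n_{h-1}/r_h+1)\ln\Lambda$. There is a number $0\le A_h\le2(d_{h-1}+\eta_h)$ such that*
$$d_h+\psi_h\le d_{h-1}+\psi_{h-1}+A_h/\Lambda+\eta_h,\tag5$$
$$n_h\ge\tfrac78n_{h-1}-2r_hA_h/\Lambda.\tag6$$
*If sweep $h$ is the last, its expected payment is at most*
$$n_{h-1}+\Lambda n_{h-1}/r_h+2d_{h-1}+4.\tag7$$

*Proof.* Condition on the record just before a block $B$ is treated. Write $Y=(Y^-,B)$, and let $d$ and $d'$ be the divergences before and after this step.

For fixed $Y^-$, π is the distribution function of $\hat\Psi(Y^-,\cdot)$ under the reference law, evaluated at $\hat\Psi(Y)$. Given $Y^-$ and $x$, the block $B$ therefore lies in a set of reference measure at most $e^{-x}$. By the chain rule,
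$$0\le d(Y^-|x)\le d+\mathrm H(x)-\mathbb Ex.\tag8$$
Recording χ adds at most $\ln2$. If $\chi=0$, the new block has conditional density at most $1/\pi\le e^{x+1}$. Hence
$$d'\le d+\mathrm H(x)-\mathbb E[x\chi]+\ln2+1.$$
Given $Y$, a replacement occurs with probability at most $\min(1,e^{\Lambda-x})$, so $\mathbb E[x(1-\chi)]\le\Lambda$. Using (2) with $\varepsilon=1/\Lambda$, we obtain
$$d'\le d-(1-1/\Lambda)\,\mathbb E[x\chi]+\ln(4\Lambda)+2.\tag9$$
A replacement does not increase $\hat\Psi$. By Lemma 3(c), a deletion increases it by at most $x+3$.

Let $A_h$ be the expected sum of $x\chi$ over the sweep. The expected number of blocks is at most $n_{h-1}/r_h+1$, and $\ln(4\Lambda)+5\le2\ln\Lambda$. Summing (9) and using $d_h\ge0$ gives the bound on $A_h$. Adding the changes in $\hat\Psi$ gives (5).

A block with $x\le\Lambda/2$ is deleted with probability at most $\exp(-\lfloor e^\Lambda\rfloor e^{-\Lambda/2-1})\le1/8$. The expected number of deletions with $x>\Lambda/2$ is at most $2A_h/\Lambda$. This gives (6).

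The lengths of the selections sum to $n_{h-1}$ in expectation. For every block after the first, use $\ln\ell\le\Lambda$. For the first block, $\ell$ is dominated by a geometric variable of mean $1/\pi$, so $\mathbb E\ln\ell\le\mathbb Ex+1$. Finally (8), with $\varepsilon=1/2$ in (2), gives $\mathbb Ex\le2d_{h-1}+3$ for that block. This proves (7). □

The *profit* of a round is $\Phi(T)-\mathbb E\Phi(T')-\mathbb E[\text{payment}]/800$.

**Proposition 6.** *If $\lambda_0$ is a sufficiently large absolute constant and $s>200t/\Lambda$, then some round has profit at least 3.*

*Proof.* We have $\lambda\le R<\Lambda/200$, so $4\lambda$ is an allowed value. By (4),
$$\Phi_{4\lambda}(T)\le\Phi_\lambda(T)+1+3\lambda s.$$
Minimality of λ gives $1+3\lambda s\ge4t/\sqrt\lambda$, and therefore $R\le\lambda^{3/2}$.

Take $r_0=\lfloor\Lambda/(200R)\rfloor\ge\Lambda/(400R)$. Let $\bar h\ge1$ be the least index with $r_{\bar h}\ge\Lambda/\lambda$. Then $r_{\bar h}\le\Lambda$ and $2^{\bar h}\le800R/\lambda$. So $\bar h=O(\ln R)$, and
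$$\lambda s2^{-\bar h}\ge\omega,\qquad\text{where }\ \omega=sR^{1/3}/800.$$
Since $r_0\le s$ and $\ln\Lambda\le r_0\ln(400R)$, every $\eta_h$ is $O(s\ln R)$.

Recall that $R\ge\lambda_0$. Choose $\lambda_0$ so large that $\omega\ge2400$ and every term $O(s\ln R)$ or $O(s\ln^2R)$ in this proof is at most $\omega/100$. The constants in these terms do not depend on $\lambda_0$.

Put $b_h=\Lambda n_h/r_h$, and call $h$ *light* if $d_h\le b_h/100$. Index 0 is light, because $d_0\le2t$ by Lemma 4 and $b_0\ge200t$. Let $h^*$ be the first index at most $\bar h$ that is not light, or $\bar h$ if there is none.

We show by induction that $n_h\ge n_{h-1}/2$ for $1\le h\le h^*$. The induction hypothesis gives $b_{h-1}\ge\lambda n_{h-1}\ge\omega$. As $h-1$ is light, Lemma 5 gives $A_h\le b_{h-1}/25$. Then (6) gives $n_h\ge(\frac78-\frac4{25})n_{h-1}$, as required. We also get $A_h/\Lambda\le s$.

By Lemmas 3(a) and 4, and (4),
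$$d_0+\psi_0\le\Phi_\lambda(T)+O(s\ln R).$$
Now let $h=h^*$. Summing (5) and applying Lemma 3(b), we find
$$\begin{aligned}\Phi(T)-\mathbb E\Phi(T')&\ge\Phi_\lambda(T)-\mathbb E\Phi_\lambda(T')\\&\ge d_h+\lambda n_h-O(s\ln^2R)\\&\ge d_h+\lambda n_h/2.\end{aligned}$$
Either $d_h>b_h/100$, or $h=\bar h$ and $\lambda n_h\ge b_h$. In both cases the decrease is at least $b_h/100\ge b_{h-1}/400$.

By (7), the expected payment is at most $(\frac1\lambda+\frac12+\frac1{50})b_{h-1}+4\le b_{h-1}$. The profit is therefore at least $b_{h-1}/800\ge3$. □

Profits can be estimated within 1 by simulation, again with random bits fixed in advance.

> **Begin** / Algorithm SELECT /
>
> 1. Set $T\leftarrow T_0$.
> 2. **While** some parameters $(\lambda,r_0,h^*)$ have estimated profit at least 2, run ROUND with them and set $T\leftarrow T'$.
> 3. **Output** $T$.
>
> **End**

**Theorem 7.** *Assume (3) and that the estimates are accurate. Then SELECT takes expected polynomial time and pays at most $800t$ in expectation. For every possible output $T$, there is λ such that $S=S_\lambda(T)$ satisfies*
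$$\mathbb Ec'(S)\le t\qquad\text{and}\qquad\mathbb E|S\setminus T|\le200t/\Lambda.$$

*Proof.* Every executed round has profit at least 1, and $0\le\Phi\le t$. Hence the expected number of rounds is at most $t$, and the expected payment is at most $800t$. At the end all profits are below 3, so the last claim follows from (4) and Proposition 6. □

## 4 Approximation of Clustered-Π with equal fixed costs

We first show that one cluster can serve a sequence of selections of total payment about Λ.

**Lemma 8.** *Suppose $\Lambda p/(2t)\le1/K$, and put $Q=e^{6\Lambda}$. An algorithm making selections can be simulated exactly from a stream of independent sets of law $\mu_{1/K}$, each of which is accepted or rejected, so that:*

*(a) every kept set lies in an accepted set, and at most $1+(\text{total payment})/\Lambda$ sets are accepted;*

*(b) on average $Q$ sets are read per accepted set, and the expected time grows by a polynomial factor;*

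*(c) given the simulated execution and the indices of the accepted sets, any item lies in any given rejected set with probability at most $2/K$.*

*Proof.* Cut the execution into batches. A batch ends when its payment reaches Λ or the algorithm halts. Its payment is then less than $3\Lambda$, and its total length is less than $2\Lambda$.

To simulate a batch, make the following trial with the next set $Z$. Give every item an independent Poisson process of rate 1 on $[0,1/K]$, conditioned so that the items having a point are exactly those of $Z$. Successive intervals of length $rp/(4t)$ provide subsets of $Z$ for the successive selections. Averaged over $Z$, each has the required law and is independent of the past. The hypothesis ensures that the intervals fit.

At each selection, secretly choose a position $\ell$ with probability $1/(2\ell^2)$, and abort with the remaining probability. Put the next subset of $Z$ at position $\ell$ and private samples elsewhere. Abort if the algorithm does not keep position $\ell$.

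If the batch is completed, accept it with probability $Q^{-1}\prod2\ell^2$, the product being over its selections. This is at most 1, since $2\ell^2\le e^{2(r+\ln\ell)}$. If the trial is aborted or not accepted, reject $Z$ and restart the batch.

Every execution of the batch is produced and accepted with exactly $1/Q$ times its true probability. This proves exactness, (a) and (b). A rejected trial is conditioned only on an event of probability $1-1/Q\ge1/2$, and has no influence on later trials. This proves (c). □

**Proposition 9.** *Let Π have an FPTAS and let all fixed costs be 1. There are an absolute constant $M_0$ and a randomized polynomial-time algorithm with the following property. Given $k\le K/M_0$ such that $\mathcal U_k=\{S\in\mathcal F:c(S)\le k\}$ is $k$-plausible, it returns $S\in\mathcal F$ with $\mathbb E\bar c(S)=O(k)$.*

*Proof.* Put
$$M=K/k,\qquad p=4/M,\qquad\Lambda=\lfloor(\ln M)/12\rfloor,\qquad t=8(\lambda_0+2)k\ln(eM).$$
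Take $M_0$ so large that $\Lambda\ge\lambda_0$. Then $2k\Lambda\le t=O(k\Lambda)$, so Lemma 8 applies, with $Q\le\sqrt M$.

*The stream.* Let $Z_1,Z_2,\dots$ be independent sets of law $\mu_{1/K}$. An item first appears in $Z_i$ with probability at most $1/K$. We can therefore couple the stream with κ, item by item, so that $\kappa(j)=i$ whenever $j$ first appears in $Z_i$ and $i\le K$. The algorithm samples the stream from its conditional law given κ.

*The starting point.* Let $T_0=Z_1\cup\dots\cup Z_{11k}$. Put $c'_j=\Lambda c_j$ for $j\in T_0$, and $c'_j=\Lambda c_j+1$ otherwise. In $\Phi_{\lambda_0}(T_0)$, item $j$ costs $\Lambda c_j+v_j$, where $v_j=0$ on $T_0$ and $v_j=1+\lambda_0+w_j$ elsewhere.

For $y\ge1$, the inequality $v_j>(\lambda_0+2)y$ implies $w_j>y$. Also,
$$\Pr[v_j>0]=e^{-11/M}\le e^{-ep}=\Pr[w_j>1].$$
Thus the independent variables $v_j/(\lambda_0+2)$ are stochastically dominated by weights of intensity $p$. Apply (1), then Jensen's inequality given $T_0$, then Markov's inequality. With probability at least $1-1/M$,
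$$\Phi_{\lambda_0}(T_0)\le\Lambda k+3(\lambda_0+2)k\ln(eM)\le t/2,$$
which is (3).

*The solution.* Run SELECT on the rest of the stream, using Lemma 8. Draw $S_\lambda(T)$ for every λ. Return the best of these solutions and a 2-approximate solution $S_0$ for the costs $c$.

Condition on any $T_0$ satisfying (3), and consider the solution $S$ of Theorem 7. Given $T$, it satisfies $\mathbb Ec(S)\le t/\Lambda=O(k)$ and $\mathbb E|S\setminus T_0|\le t$. Let τ be the number of sets read. By Lemma 8, the expected number of accepted sets is $O(k)$, and $\mathbb E\tau=O(k\sqrt M)$.

Call an item *misplaced* if it lies in a rejected set or if $\tau>K$. Every cluster met by $S$ is of one of four kinds:

- one of the first $11k$ clusters;
- a cluster with the index of an accepted set;
- the cluster of an item of $S\setminus T$;
- the cluster of a misplaced item of $S\setminus T_0$.

The first three kinds number $O(k)$ in expectation. By Lemma 8(c), the expected number of the fourth kind is at most
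$$\mathbb E\big[|S\setminus T_0|\cdot2\tau/K\big]\le2t\,\mathbb E\tau/K=O(t/\sqrt M)=O(k).$$

Finally, stop the computation and return $S_0$ if it exceeds $K$ times its expected time bound. A timeout, an inaccurate estimate or a failure of (3) has total probability $O(1/M)$. Since $\bar c(S_0)\le2k+K$, these events contribute $O(k)$. □

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let Π be polynomial or have an FPTAS. Then a randomized polynomial-time algorithm, given any instance of Clustered-Π with equal fixed costs and a uniformly random clustering, returns $S\in\mathcal F$ with*
$$\mathbb E\big[\bar c(S)/\mathrm{OPT}\big]\le C.$$
*The expectation is over the clustering and the algorithm's coins, and $0/0$ is read as 1.*

*Proof.* The cases $f=0$ and $\emptyset\in\mathcal F$ are immediate. Otherwise scale to $f=1$, so that $\mathrm{OPT}\ge1$. Run Proposition 9 for all $k\le K/M_0$, and return the best of the results and $S_0$. Since $\bar c(S_0)\le2\,\mathrm{OPT}+K$, the ratio never exceeds $K+2$.

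Let $k^*$ be the least $k$ for which $\mathcal U_k$ is $k$-plausible, or $K+1$ if there is none. If $k^*\ge2$, Lemma 1 gives $\Pr[\mathrm{OPT}\le k^*-1]\le1/K$, so this event contributes at most 3. In every other case $\mathrm{OPT}\ge k^*/2$.

If $k^*>K/M_0$, the solution $S_0$ then has ratio at most $2+2M_0$. If $k^*\le K/M_0$, Proposition 9 bounds the remaining contribution by $O(k^*)/(k^*/2)=O(1)$. □

## 5 Arbitrary ratios and fixed costs

When Π is only α-approximable, the estimates of Section 3 are not available. We instead use Proposition 9 as an existence statement, to compare the number of clusters with a nearly linear function.

Put $g_0(\ell)=1$. For $k\ge1$, put $g_k(\ell)=0$ if $\ell\le k$, and $g_k(\ell)=\ln(\ell/k)/\ln(K/k)$ otherwise. These numbers are nonincreasing in $k$. Define
$$N(X)=|\kappa(X)|,\qquad D(X)=\min_{0\le k\le K}\Big[k+\sum_{j\in X}g_k(\kappa(j))\Big].$$
Both vanish on the empty set and are at least 1 elsewhere. For a nonempty family $\mathcal U$, let $N(\mathcal U)$ and $D(\mathcal U)$ be their minima over $\mathcal U$. Let $\rho(\mathcal U)$ be the least $k$ for which $\mathcal U$ is $k$-plausible.

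**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that, for $A\in\{N,D\}$ and $\rho=\rho(\mathcal U)$,*
$$\mathbb EA(\mathcal U)\le C_1\rho\qquad\text{and}\qquad\Pr[A(\mathcal U)<\rho/C_1]\le C_1e^{-\rho/C_1}.$$

*Proof.* For $N$, the second bound follows from Lemma 1. The first is trivial if $\rho>K/M_0$. Otherwise apply Proposition 9 to $\mathcal F=\mathcal U$ and $c=0$, counting an exhaustive search over $\mathcal U$ as one step.

For $D$, the first bound is trivial if $\rho>K/25$. Otherwise write $\kappa(j)=\lceil K(1-e^{-\xi_j})\rceil$, and use the same $\xi_j$ for weights of intensity $4\rho/K$. Then $\kappa(j)\le5\rho e^{w_j}$. By (1),
$$\mathbb ED(\mathcal U)\le5\rho+\frac{2\rho\ln(eK/\rho)}{\ln(K/5\rho)}=O(\rho).$$

For the second bound, let $1\le k<\rho/2$. Retain each item with probability $\min(1,(k/\kappa(j))^2)$. Overall, items are retained independently with probability at most $2k/K$. If $D(\mathcal U)\le k$, some member $X$ has $\sum_{j\in X}g_k(\kappa(j))\le k$, and is entirely retained with probability at least $(k/K)^{2k}$. Hence
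$$\Pr[D(\mathcal U)\le k]\le(K/k)^{2k}P_{2k}(\mathcal U)\le(2/e)^{4k}\le e^{-k}.$$
Take $k=\lceil\rho/2\rceil-1$. Bounded values of ρ are covered by enlarging $C_1$. □

Now round the positive fixed costs up to powers of two. *Class $i$* consists of the $K_i$ clusters of cost $2^i$, and $J_i$ is the set of their items. Condition on all the sets $J_i$. Within class $i$, the clusters of the items remain independent and uniform, and define functions $N_i$ and $D_i$ as above. For $A\in\{N,D\}$ put
$$F^A=\min_{S\in\mathcal F}\Big[c(S)+\sum_i2^iA_i(S\cap J_i)\Big].$$
Thus $\mathrm{OPT}\le F^N\le2\,\mathrm{OPT}$.

**Lemma 12.** *Let $\{A,B\}=\{N,D\}$ and $0<\delta<1$. With probability at least $1-2\delta$, we have $F^A\le O(\delta^{-2})F^B$.*

*Proof.* Let $z$ be the least number such that the event $\Omega=\{F^B\le z\}$ has probability at least δ. Then $\Pr[F^B<z]<\delta$. By Markov's inequality, it suffices to prove $\mathbb EF^A=O(z/\delta)$. For this purpose we may take the $A_i$ and the $B_i$ from independent clusterings.

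Discard the solutions meeting a class with $2^i>z$. This leaves Ω unchanged and can only increase $F^A$. Replace each $B_i$ by $C_1^2B_i$, so that the optimum is at most $C_1^2z$ on Ω. Then switch the classes, one at a time, from $C_1^2B_i$ to $A_i$.

The switch of class $i$ changes $2^i\min(\varphi+C_1^2B_i)$ into $2^i\min(\varphi+A_i)$. Here φ is a function on subsets of $J_i$, possibly infinite, determined by the other classes. Put
$$\Gamma=\min_y\big[y+C_1\rho(\{\varphi\le y\})\big],$$
where $y$ ranges over the finite values of φ. By Lemma 11, the mean of $\min(\varphi+A_i)$ over $A_i$ is at most Γ.

For each value $r$ that occurs, let $\mathcal V_r$ be the largest family $\{\varphi\le y\}$ with $\rho=r$. Then $\min(\varphi+C_1^2B_i)\ge\Gamma-\zeta$, where
$$\zeta=\sum_rC_1r\,\mathbf 1[B_i(\mathcal V_r)<r/C_1].$$
Lemma 11 gives $\mathbb E\zeta=O(1)$.

Since $A_i$ is independent of Ω and φ jointly, the switch raises the expected optimum given Ω by $O(2^i/\delta)$. Summing over $2^i\le z$ gives $\mathbb E[F^A\mid\Omega]=O(z/\delta)$. Finally, $F^A$ is independent of Ω. □

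**Theorem 13.** *Let Π be α-approximable in polynomial time. A polynomial-time algorithm, given any instance of Clustered-Π with $K\ge3$ and arbitrary fixed costs, returns a number $V$ and a solution $S$ with $\bar c(S)=O(V\ln K/\ln\ln K)$. For every $0<\delta<1$, with probability at least $1-\delta$ over a uniformly random clustering,*
$$\mathrm{OPT}\le O(\delta^{-2})\,V\qquad\text{and}\qquad V\le O(\alpha\delta^{-2})\,\mathrm{OPT}.$$

*Proof.* A *profile* is a list of integers $0\le k_i\le K_i$. To evaluate it, run the α-approximation with cost $c_j+2^ig_{k_i}(\kappa(j))$ for $j\in J_i$, numbering clusters within their class, and add $\sum_i2^ik_i$. Items in clusters of cost zero keep the cost $c_j$. Every such value is at least $F^D$.

We try the zero profile and the following ones. Let $d=\lceil\log_2K\rceil$, and let $z$ be a power of two lying in $[2^i,2K2^i]$ for some class $i$. Put $k_i=K_i$ if $2^i\le z/K$, and $k_i=0$ if $2^i>z$. For the at most $d$ other classes, choose integers $y_i\ge0$ with sum at most $2d$, and put
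$$k_i=\min\big(K_i,\lfloor y_iz/(d2^i)\rfloor\big).$$
There are at most $8^d=O(K^3)$ choices for each $z$. Each satisfies $\sum_i2^ik_i\le3z$. Let $V$ be the least value found, and $S$ its solution.

Let $(k_i^*)$ attain $F^D$. If this profile is nonzero, take $z/2<\sum_i2^ik_i^*\le z$ and $y_i=\lceil d2^ik_i^*/z\rceil$. The resulting profile dominates $(k_i^*)$. In either case $F^D\le V\le(\alpha+6)F^D$, and Lemma 12 gives both bounds on $V$.

Finally put $\beta=\sqrt{\ln K}$. An item of class $i$ with $\kappa(j)>\beta k_i$ has $g_{k_i}(\kappa(j))\ge\ln\beta/\ln K$. Therefore
$$N_i(S\cap J_i)\le\beta k_i+\frac{\ln K}{\ln\beta}\sum_{j\in S\cap J_i}g_{k_i}(\kappa(j)).$$
Multiplying by $2^i$ and summing gives the bound on $\bar c(S)$. □

## 6 Conclusion

Under random clustering, equal fixed costs lose only a constant factor in expectation for every problem with an FPTAS. For every α-approximable problem and arbitrary fixed costs, the optimal value remains approximable within $O(\alpha)$ with probability 0.99. Both results reflect the fact that the first-moment bound on the number of clusters is tight up to a constant for every family (Lemma 11). In contrast, the expectation-threshold theorem of Park and Pham [13] must lose a logarithm.

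Our constants are very large, and the results concern random clusterings only. We have not shown that a solution, rather than its value, can be found within $O(\alpha)$ for every α-approximable problem. It is also open whether Theorem 10 extends to arbitrary fixed costs.

## References

[1] L. Adleman. Two theorems on random polynomial time. *Proc. FOCS* (1978) 75-83.

[2] L. Alfandari and J. Monnot. A note on the Clustered Set Covering Problem. *Discrete Applied Mathematics* 164 (2014) 13-19.

[3] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.* 158 (2007) 159-191.

[4] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4 (1979) 233-235.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *Proc. STOC* (2014) 624-633.

[6] A. Gupta, A. Kumar and T. Roughgarden. Simpler and better approximation algorithms for network design. *Proc. STOC* (2003) 365-372.

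[7] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56 (2010) 438-449.

[8] R. Hassin, J. Monnot and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.* 14 (2007) 437-453.

[9] J. Monnot. The labeled perfect matching in bipartite graphs. *Information Processing Letters* 96 (2005) 81-88.

[10] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347 (2022).

[11] R. M. Neal. Slice sampling. *Ann. Statist.* 31 (2003) 705-767.

[12] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19 (2009) 1574-1609.

[13] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37 (2024) 235-243.

[14] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995) 73-205.

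[15] P. Zhang, J.-Y. Cai, L. Tang and W. Zhao. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.* 21 (2011) 192-208.
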